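\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{claim}{Claim}

\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Quota}{\textup{\textsc{Quota}}}
\newcommand{\sd}{\mathbin{\triangle}}

\title{A Quadratic Barrier for Thiele Rules\\ on Restricted Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Thiele rules, such as \emph{Proportional Approval Voting} (PAV), are NP-hard to compute in general but tractable on several one-dimensional domains. How much richer can a tractable domain be? We prove a limit for every domain that is closed under deleting and cloning voters and candidates. If such a domain also permits adding voters who approve a single candidate, then either its elections with $m$ candidates contain only $O(m^2)$ distinct ballots, or PAV is NP-hard on it. Candidate interval elections attain this bound.

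Without single-candidate ballots, we prove the same alternative for Thiele rules with personalized weights. Here ballots are counted in \emph{balanced} elections, those in which some positive weighting of the voters ties all candidates. Avramidis, Lassota, Schmidt-Kraepelin and Vetta solve the linearly consistent domain by reducing to a candidate interval election. Our result shows that the quadratic ballot count underlying this method is necessary for any polynomial-time algorithm, unless $\mathrm{P}=\mathrm{NP}$.

In both settings, we further show that a domain that is not NP-hard either has $O(m^{2-\varepsilon})$ ballots for some $\varepsilon>0$, or contains all elections whose ballots are intervals through a common point. Finally, we classify the domains in which approval is a fixed monotone function of $q$ threshold comparisons, all of them relevant: winner determination with personalized weights is polynomial for $q\le 2$ and NP-hard for $q\ge 3$.
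\end{abstract}

\section{Introduction}\label{sec:intro}

In an approval-based committee election, every voter names the candidates she finds acceptable, and a rule fills a given number of seats \citep{LS23}. The rules of \citet{Thiele95} award each voter a concave function of the number of winners she approves, and choose a committee with the largest total. The best known among them is \emph{proportional approval voting} (PAV), which satisfies extended justified representation \citep{ABC17}. Computing a PAV committee is NP-hard \citep{AGG15,SFL16}.

\citet{EL15} proposed to escape this hardness by restricting the preferences, and the list of tractable domains has grown since. \citet{Peters18} solved \emph{candidate interval} (CI) elections by a totally unimodular linear program, and \citet{PL20} replaced the line by a circle. \emph{Voter interval} (VI) elections were solved independently by \citet{MS26} and \citet{ALSV26}. The latter authors also cover the \emph{linearly consistent} (LC) domain of \citet{PS22}, which contains both CI and VI. They shift weight away from dominated candidates in an optimal fractional solution. The remaining fractional candidates form a domination-free election, and their key lemma says that such an election is CI. Both of these recent algorithms allow each voter her own weight vector.

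\citet{ALSV26} close by asking which restricted domains make Thiele rules tractable. Their method has a visible limit. A CI election with $m$ candidates has at most $\binom{m+1}{2}+1$ distinct ballots, and any totally unimodular matrix with $m$ columns has $O(m^2)$ distinct rows \citep{Heller57}. A different algorithm might, however, handle a domain that gives voters far more choice. We show that, unless $\mathrm P=\mathrm{NP}$, the quadratic limit applies to every algorithm.

\paragraph{Our Contribution.}
By a \emph{domain} we mean any class of approval matrices that is closed under deleting and cloning voters and candidates. We assume no geometric representation, and membership need not even be decidable. An election is \emph{balanced} if the voters can be given positive weights under which all candidates have the same approval score. Balanced elections are domination-free. The \emph{ballot growth} $g_\D(m)$ of a domain $\D$ is the largest number of distinct ballots in a balanced election of $\D$ with $m$ candidates.

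Our main result, in \Cref{sec:main}, is that every domain $\D$ satisfies $g_\D(m)=O(m^2)$ or has an NP-hard winner determination problem with personalized weights. This is a quantitative converse to the key lemma of \citet{ALSV26}. Suppose in addition that $\D$ is closed under adding \emph{bullet votes}, which approve a single candidate. Then the count applies to all elections in $\D$, and hardness holds for PAV itself. The bound is tight up to a constant that depends on the domain: CI is tractable, while exceeding $m^2$ by any unbounded factor, even for a sparse set of values of $m$, implies NP-hardness.

In \Cref{sec:extremal}, we study domains near the barrier. If $g_\D(m)$ is not $O(m^{2-\varepsilon})$ for any $\varepsilon>0$, then $\D$ is NP-hard in the same sense or contains every election whose ballots are intervals through a common point. Thus the largest tractable domains necessarily contain one-dimensional structure.

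In \Cref{sec:threshold}, we apply the main result to voters who compare candidates with thresholds on $q$ criteria and combine the outcomes by a fixed monotone rule that depends on every criterion. The LC domain is one such model with $q=2$. With personalized weights, all these models are tractable for $q\le 2$ and NP-hard for $q\ge3$.

Quadratic growth is necessary for tractability, but it is not sufficient: PAV is already hard when each voter approves two candidates \citep{AGG15}. Our results therefore bound all tractable domains without characterizing them.

\paragraph{Further Related Work.}
The earlier hardness results that we know of concern particular domains. Examples are two-dimensional Euclidean elections \citep{GBSF21} and elections with a tree representation \citep{ALSV26}. Further tractable cases and parameterized algorithms are given by \citet{SVX22} and \citet{LasS26}. \citet{BBF26} relate positive voter weights to fractional Pareto optimality; in a balanced election, every committee has this property.

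The number of distinct ballots on $m$ candidates is known elsewhere as the shatter function or neighborhood complexity. The closest general results are the growth rate theorem for minor-closed classes of matroids \citep{GKW09} and the theorem of \citet{DMMPT26} that monadically dependent graph classes have almost linear neighborhood complexity. The latter threshold does not govern Thiele rules, since CI lies above it. Like that work, our counting argument studies pairs of sets that differ in one element, starting from the inductive proof of the Sauer--Shelah lemma. It also uses a simple case of the $\varepsilon$-net argument of \citet{HW87}. Ramsey's theorem was used by \citet{DMT24} to find canonical subdivided patterns in a hereditary class and deduce hardness of model checking. Our description of ballots by boundedly many intervals follows the treatment of ordered graphs of polynomial speed by \citet{BBM06}.

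\section{Preliminaries}\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$. An election has $n$ voters and $m$ candidates, and voter $i$ submits a \emph{ballot} $C_i$, which is a set of candidates. We identify an election with its approval matrix. Given $k$, a \emph{committee} is a set of $k$ candidates. A candidate \emph{dominates} another if its supporters form a proper superset of the other's. An election without such a pair is \emph{domination-free}.

\paragraph{Restricted Domains.}
A \emph{domain} is a class of approval matrices closed under permuting, deleting and duplicating rows and columns. It \emph{admits bullet votes} if it is also closed under adding a row with exactly one $1$-entry. The classes CI, VI and LC are domains, and CI admits bullet votes.

An election is \emph{balanced} if there are numbers $\mu_i>0$ such that $\sum_{i:\,c\in C_i}\mu_i$ is the same for all candidates $c$. Deleting candidates, cloning candidates and merging identical ballots all preserve this property. We let $g_\D(m)$ be the maximum number of distinct ballots in a balanced election in $\D$ with $m$ candidates. Adding a bullet vote for every candidate makes any election balanced. So if $\D$ admits bullet votes, the maximum may be taken over all its elections with $m$ candidates.

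\paragraph{Thiele Rules.}
Given rational weights $w^i_1\ge\dots\ge w^i_k\ge 0$ for each voter $i$, the \emph{score} of a committee $W$ is
\[
\sum_{i\in[n]}\ \sum_{\ell=1}^{|W\cap C_i|} w^i_\ell .
\]
\emph{Winner determination on $\D$} takes an election in $\D$, a size $k$, such personalized weights in binary, and a rational target. It asks whether some committee reaches the target. This is the decision version of the problem solved on LC by \citet{ALSV26}. NP-hardness on $\D$ means that there is a polynomial-time many-one reduction from an NP-complete problem whose output elections all lie in $\D$.

In the problem \emph{$w$-Thiele}, all voters use one fixed sequence $w$. We call $w$ \emph{regular} if $1=w_1>w_2>\dots>0$, the rational $w_\ell$ is computable in time polynomial in $\ell$, and $1/(w_\ell-w_{\ell+1})$ is bounded by a polynomial in $\ell$. The PAV sequence $w_\ell=1/\ell$ is regular, as is the Sainte-Lagu\"e sequence $w_\ell=1/(2\ell-1)$.

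\paragraph{Set Families and Squares.}
Let $\F$ be a family of subsets of a finite set $U$, such as the distinct ballots of an election. Its \emph{restriction} to $X\subseteq U$ is $\F[X]=\{S\cap X: S\in\F\}$. The set $X$ is \emph{shattered} if $\F[X]=2^X$, and the \emph{VC-dimension} of $\F$ is the largest size of a shattered set. If it is at most $d$, then $|\F[X]|\le(|X|+1)^d$ by the Sauer--Shelah lemma \citep{Sauer72,Shelah72}. A domain whose elections have unbounded VC-dimension contains every approval matrix.

For $a\in U$ let $\partial_a\F=\{S\subseteq U\setminus\{a\}: S\in\F \text{ and } S\cup\{a\}\in\F\}$. Then
\begin{equation}\label{eq:delete}
|\F|=|\F[U\setminus\{a\}]|+|\partial_a\F| .
\end{equation}
For distinct $a,c\in U$, an \emph{$\{a,c\}$-square} of $\F$ is a set $S\subseteq U\setminus\{a,c\}$ such that
\[
S,\quad S\cup\{a\},\quad S\cup\{c\},\quad S\cup\{a,c\}
\]
all belong to $\F$. The graph $G_K(\F)$ has vertex set $U$ and joins $a$ and $c$ if there are at least $K$ distinct $\{a,c\}$-squares.

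We use two facts from extremal graph theory. In both, the implied constant may depend on $t$ and $r$. First, an $N$-vertex graph with no complete bipartite subgraph $K_{t,t}$ has $O(N^{2-1/t})$ edges \citep{KST54}. Second, let $\Gamma_{t,r}$ be the complete graph on $[t]$ with each edge replaced by a path of $r$ edges.

\begin{theorem}[\citealp{JS12}]\label{thm:js}
For every $t$ and every even $r$, an $N$-vertex graph with no subgraph isomorphic to $\Gamma_{t,r}$ has $O(N^{1+16/r})$ edges.
\end{theorem}

\section{Superquadratic Ballot Growth Makes Thiele Rules Hard}\label{sec:main}

This section proves our main result.

\begin{theorem}\label{thm:main}
Let $\D$ be a domain for which $g_\D(m)/m^2$ is unbounded. Then winner determination on $\D$ is NP-hard. If $\D$ admits bullet votes, then $w$-Thiele is NP-hard on $\D$ for every regular $w$, and in particular for PAV.
\end{theorem}

The following example shows why we count ballots in balanced elections, and why some assumption on $w$ is needed.

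\begin{example}\label{ex:lists}
Arrange the candidates in three lists, and let each ballot be a union of three initial segments, one from each list. This allows $\Theta(m^3)$ ballots. Winner determination is nevertheless easy. Replacing a winner by an earlier candidate in the same list never lowers the score, so it suffices to try the $O(k^2)$ committees that are unions of initial segments.

Now also allow ballots that are intervals within one list. The enlarged domain admits bullet votes, so PAV is NP-hard on it by \Cref{thm:main}. The Chamberlin--Courant rule, $w=(1,0,0,\dots)$, remains tractable. Guessing the earliest winner of each list, if there is one, fixes the score of all ballots of the first kind. The other ballots form a CI election, which the linear program of \citet{Peters18} solves even with some candidates fixed.
\end{example}

The proof has four steps. We first reduce to a problem about quotas on ballots. We then show that a superquadratic family has a restriction for which $G_K$ is dense, however large $K$ is. Next, we use the many squares on an edge to impose an inequality between its two endpoints without affecting the other edges. Finally, we show that the resulting elections can be constructed in polynomial time.

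\paragraph{The Quota Problem.}
A \emph{quota} is a pair $(R,b)$ consisting of a ballot $R$ and an integer $0\le b\le k-1$. A committee $W$ \emph{meets} it if $|W\cap R|\in\{b,b+1\}$. For $1\le b\le k-1$, we can \emph{pin} $R$ to $b$ by imposing both $(R,b-1)$ and $(R,b)$.

An instance of $\Quota(\D)$ consists of a balanced election in $\D$, a size $k$, a list of quotas, a set $V_0$ of \emph{marked} candidates, and an integer $\tau\ge0$. For every $v\in V_0$, there must be two ballots that differ exactly in $v$. The question is whether some committee meets all quotas and contains at least $\tau$ marked candidates.

\begin{lemma}\label{lem:quota}
$\Quota(\D)$ reduces in polynomial time to winner determination on $\D$. If $\D$ admits bullet votes, it also reduces to $w$-Thiele on $\D$ for every regular $w$.
\end{lemma}

\begin{proof}
Let $\varphi_b(u)$ be the distance from $u$ to $[b,b+1]$, and put
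\[
\Phi(W)=|W\cap V_0|-(k+1)\sum_{(R,b)}\varphi_b(|W\cap R|),
\]
where the sum is over the quotas. The answer is yes if and only if $\Phi(W)\ge\tau$ for some committee $W$. For a marked candidate $v$, there are ballots $S$ and $S\cup\{v\}$ with $|W\cap\{v\}|=|W\cap(S\cup\{v\})|-|W\cap S|$. Hence $\Phi(W)=\sum_R f_R(|W\cap R|)$ for explicit concave functions $f_R$, one for each distinct ballot $R$.

Let $\Lambda$ bound all values $|f_R(\ell)-f_R(\ell-1)|$ with $\ell\in[k]$. Since the election is balanced, linear programming yields rationals $\mu_R\ge1$ for which $\sum_R\mu_R|W\cap R|$ is the same for all committees. Keep one voter for each ballot $R$, and give her the weights
\[
w^R_\ell=\Lambda\mu_R+f_R(\ell)-f_R(\ell-1).
\]
These are non-negative and non-increasing, and the score differs from $\Phi$ by a computable constant. This proves the first statement.

For the second, write $\sigma(u)=w_1+\dots+w_u$ and $\Delta=\min_{\ell\in[k]}(w_\ell-w_{\ell+1})$. Define $\psi_b$ by
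\[
\sigma(u)=\sigma(b)+w_{b+1}(u-b)-\psi_b(u).
\]
Then $\psi_b(u)=0$ for $u\in\{b,b+1\}$, and $\psi_b(u)\ge\Delta$ for all other $u\in\{0,\dots,k\}$. Let $h$ be the number of quotas, and now set $\Lambda=\lceil(k+1)^2/\Delta\rceil$. For each quota $(R,b)$, take $\Lambda$ voters with ballot $R$. For each candidate $c$, let
\[
\lambda_c=\Lambda\sum_{(R,b):\,c\in R}w_{b+1}\le\Lambda h .
\]
Add $\Lambda h-\lfloor\lambda_c\rfloor$ bullet votes for $c$, and $k+1$ more if $c$ is marked. This election lies in $\D$ and has polynomial size. The score of a committee $W$ is
\[
\Theta+(k+1)|W\cap V_0|+\sum_{c\in W}(\lambda_c-\lfloor\lambda_c\rfloor)-\Lambda\sum_{(R,b)}\psi_b(|W\cap R|)
\]
for a computable constant $\Theta$. The third term lies in $[0,k]$. If a quota is violated, the score is at most $\Theta+k(k+1)+k-(k+1)^2<\Theta$. If all quotas are met, the score is at least $\Theta+(k+1)\tau$ exactly when $|W\cap V_0|\ge\tau$.
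\end{proof}

\paragraph{Finding Many Squares.}
The next lemma is the core of the proof. We use it with $L=K$ here, and with $L=1$ in \Cref{sec:extremal}.

\begin{lemma}\label{lem:squares}
Let $d,K,L,N_0$ be positive integers and let $0<\delta\le 1/(100d^2)$. There is a constant $M_0$ with the following property. Suppose that $\F$ has VC-dimension at most $d$, has a ground set of size $m$, and satisfies
\[
|\F|>K(L-1)m^2+m^{2-\delta}+M_0 .
\]
Then, for some set $X$ and some $N\ge N_0$, at least one of the following holds:
\begin{itemize}
\item[(i)] $G_K(\F[X])$ has a subgraph with $N$ vertices and at least $N^{1+\delta/2}$ edges;
\item[(ii)] $G_L(\F[X])$ has a subgraph with $N$ vertices and at least $N^{2-40d^2\delta}$ edges.
\end{itemize}
\end{lemma}

The idea is to delete the elements in random order and watch each family $\partial_a\F$ shrink. If many deletions merge at least $K$ pairs of sets, we obtain (i). Otherwise, a typical $a$ has a small set $Z(a)$ of such exceptional elements. If we keep $Z(a)$, then many of the other deletions must merge at least $L$ pairs, which leads to (ii). To keep the sets $Z(a)$ for many elements $a$ at once, we must ensure that no element belongs to too many of them. We do so by freezing popular elements during the process.

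\begin{proof}
Let $s_0$ be sufficiently large in terms of the parameters, and let $M_0=2^{s_0}$. As long as the current ground set has size $s\ge s_0$ and contains an element $a$ with $|\partial_a\F|<K(L-1)s+s^{1-\delta}$, delete $a$ and restrict $\F$. By \eqref{eq:delete}, we lose at most $K(L-1)m^2+m^{2-\delta}$ sets in total. More than $2^{s_0}$ sets remain, so the process stops at a ground set $U$ of size $s\ge s_0$ with
\begin{equation}\label{eq:links}
|\partial_a\F|\ge K(L-1)s+s^{1-\delta}\qquad\text{for all }a\in U.
\end{equation}
All estimates below are for large $s$. Put
\[
\lambda=\ln^2 s,\qquad \gamma=\frac1{4d},\qquad \eta=4d\delta .
\]

For $a\in U$ and $c\in X\subseteq U$, let $\mathcal T_X(a,c)=\partial_c\big((\partial_a\F)[X]\big)$. This family is empty if $a=c$. Every $T\in\mathcal T_X(a,c)$ has a \emph{witness pair}: two sets $S,S'\in\partial_a\F$ with $S\cap X=T$ and $S'\cap X=T\cup\{c\}$. Call $(S\sd S')\setminus\{c\}$ the \emph{defect} of the pair. It avoids $X\cup\{a\}$. We will use the following observation twice.
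\begin{itemize}
\item[$(*)$] If $X'$ contains $a$ and $c$ and avoids the defect, then $S\cap X'$ is an $\{a,c\}$-square of $\F[X']$.
\end{itemize}
We call $(a,c)$ \emph{heavy in $X$} if $|\mathcal T_X(a,c)|\ge K$.

Let $c_1,\dots,c_s$ be a uniformly random order of $U$, and let $P_j=\{c_1,\dots,c_j\}$. Call the order \emph{good} if, for all $j\in[s]$ and $S,S'\in\F$,
\[
|(S\sd S')\cap P_j|\le1\quad\Longrightarrow\quad |S\sd S'|\le\lambda s/j .
\]
By the Chernoff bound for sampling without replacement, a fixed set of size greater than $\lambda s/j$ meets $P_j$ in at most one element with probability at most $e^{-\lambda/8}$. There are at most $s(s+1)^{2d}$ triples $(j,S,S')$. Hence the order is good with probability at least $1-1/s$.

Process the indices $j=s,s-1,\dots,1$. At step $j$, let $X_j$ consist of $P_j$ and all elements frozen so far. Let $H_j$ be the set of all $a\in U$ for which $(a,c_j)$ is heavy in $X_j$. \emph{Freeze} $c_j$ if $|H_j|>s^{1-\gamma}$. If $Y$ is the final set of frozen elements, then $X_j=P_j\cup Y$ for all $j$.

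Let $h_j$ be the number of pairs in $U\times P_j$ that are heavy in $X_j$. The elements $c_{j+1},\dots,c_s$ determine $P_j$, $X_j$ and $h_j$. Given these elements, $c_j$ is uniform in $P_j$. Therefore
\begin{equation}\label{eq:expect}
\mathbb E|H_j|=\mathbb E[h_j]/j .
\end{equation}

\smallskip
\noindent\textbf{Case 1.} Some good order has $h_j\ge s^{1+\delta}$ for some $j$.

Fix this order and this index. For every pair $(a,c)$ counted by $h_j$, choose witness pairs for $K$ distinct members of $\mathcal T_{X_j}(a,c)$. Let $J(a,c)$ be the union of their defects. It avoids $X_j\cup\{a\}$ and has size at most $K\lambda s/j$.

Put each element of $U$ into a set $B$ independently with probability $\rho=j/(2K\lambda s)$. With probability at least $\rho/2$, the set $B$ contains $a$ and avoids $J(a,c)$. In that event, $(*)$ shows that $\{a,c\}$ is an edge of $G_K(\F[X_j\cup B])$. Each edge arises from at most two ordered pairs. So the subgraph induced by $P_j\cup B$ has, in expectation, at most $2j$ vertices and at least
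\[
\frac{\rho s^{1+\delta}}{4}=\frac{j s^{\delta}}{8K\lambda}>2j\,s^{\delta/2}
\]
edges. For some choice of $B$, it has $N$ vertices and more than $Ns^{\delta/2}$ edges. This forces $N\ge s^{\delta/2}\ge N_0$. Since $N\le s$, we obtain (i).

\smallskip
\noindent\textbf{Case 2.} Every good order has $h_j<s^{1+\delta}$ for all $j$.

Since $h_j\le s^2$ for every order, $\mathbb E[h_j]\le2s^{1+\delta}$. By \eqref{eq:expect}, the expectation of $\sum_j|H_j|$ is at most $2s^{1+\delta}(1+\ln s)$. By Markov's inequality, we can fix a good order with $\sum_j|H_j|\le s^{1+2\delta}/2$. For $a\in U$, define
\[
Z(a)=\{c_j\notin Y: a\in H_j\}.
\]
The choice of order and the freezing rule give three facts:
\begin{itemize}
\item $|Y|\le s^{\gamma+2\delta}$;
\item every element of $U$ lies in at most $s^{1-\gamma}$ of the sets $Z(a)$;
\item at least $s/2$ elements $a$ satisfy $|Z(a)|\le s^{2\delta}$. We call them \emph{typical}.
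\end{itemize}
For $c_j\notin Y\cup Z(a)$, write $\mathcal T_j(a)=\mathcal T_{X_j\cup Z(a)}(a,c_j)$. Let $z_j(a)$ be the number of distinct intersections of its members with $Z(a)$. Call such an element $c_j$ \emph{useful for $a$} if $j\ge s^{1-\eta}$ and $z_j(a)\ge L$.

\begin{claim}\label{claim:useful}
Every typical $a$ has at least $s^{1-\eta}$ useful elements.
\end{claim}

\begin{proof}[Proof of Claim]
Start from $Y\cup Z(a)$ and add the other elements in the order $c_1,\dots,c_s$. Applying \eqref{eq:delete} to the corresponding restrictions of $\partial_a\F$ gives
\[
|\partial_a\F|=\big|(\partial_a\F)[Y\cup Z(a)]\big|+\sum_{j:\,c_j\notin Y\cup Z(a)}|\mathcal T_j(a)| .
\]
By the Sauer--Shelah lemma, the first term is at most $(3s^{\gamma+2\delta})^d\le\sqrt s$.

A set $T\in\mathcal T_j(a)$ is determined by $T\cap X_j$ and $T\cap Z(a)$. The former belongs to $\mathcal T_{X_j}(a,c_j)$, which has fewer than $K$ members because $c_j\notin Y\cup Z(a)$. Hence $|\mathcal T_j(a)|\le Kz_j(a)$. Also, $z_j(a)\le(s^{2\delta}+1)^d=O(s^{2d\delta})$.

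The indices with $z_j(a)<L$ thus contribute at most $K(L-1)s$ to the sum. Those with $j<s^{1-\eta}$ contribute $O(s^{1-2d\delta})=o(s^{1-\delta})$. By \eqref{eq:links}, the useful elements contribute at least $s^{1-\delta}/2$. Their number is therefore $\Omega(s^{1-\delta-2d\delta})$, which exceeds $s^{1-\eta}$.
\end{proof}

Let $a$ be typical and let $c=c_j$ be useful for $a$. Choose witness pairs for $L$ members of $\mathcal T_j(a)$ that are pairwise different on $Z(a)$. Let $J(a,c)$ be the union of their defects. It avoids $Z(a)\cup\{a,c\}$, and it has size at most $L\lambda s^{\eta}$ because the order is good.

Put $\nu=s^{\gamma-2\eta}$ and $\rho=\nu/s$. Draw two independent sets $B,B'\subseteq U$, each containing every element independently with probability $\rho$. Let
\[
X=B\cup B'\cup\bigcup_{a'\in B}Z(a').
\]
Condition on $a\in B$ and $c\in B'$. An element of $J(a,c)$ lies in at most $s^{1-\gamma}$ sets $Z(a')$, and it does not lie in $Z(a)$. So it belongs to $X$ with probability at most $2\rho+\rho s^{1-\gamma}\le3s^{-2\eta}$. It follows that $X$ avoids $J(a,c)$ with conditional probability at least $1-3L\lambda s^{-\eta}\ge1/2$. In that event $(*)$ gives $L$ squares, which are distinct because $Z(a)\subseteq X$.

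By Claim~\ref{claim:useful}, the expected number of edges of $G_L(\F[X])$ inside $B\cup B'$ is at least
\[
\frac12\cdot\frac s2\cdot s^{1-\eta}\cdot\frac{\rho^2}{2}=\frac{\nu^2s^{-\eta}}{8}.
\]
The bound on $\delta$ gives $\nu\ge s^{1/(8d)}$, and hence $s^\eta\le\nu^{32d^2\delta}$. The event $|B\cup B'|>4\nu$ has probability $e^{-\Omega(\nu)}$, so it contributes $o(1)$ to this expectation. Some outcome therefore has $N\le4\nu$ vertices and at least
\[
\nu^{2-32d^2\delta}/9\ \ge\ (4\nu)^{2-40d^2\delta}
\]
edges. This many edges also force $N\ge N_0$, and we obtain (ii).
\end{proof}

\paragraph{Frames.}
A set \emph{separates} two elements if it contains exactly one of them. A \emph{frame} for a graph $(V,E)$ is a balanced election whose candidates are the vertices in $V$ and two further candidates $p_e,q_e$ for each edge $e$. It comes with an $e$-square $S_e$ of the ballot family for each edge $e$, such that
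\[
p_e\in S_e,\qquad q_e\notin S_e,\qquad\text{and no $S_f$ with $f\ne e$ separates $p_e$ and $q_e$.}
\]
Exchanging a winner $q_e$ for $p_e$ thus raises the number of winners in $S_e$ and changes that number in no other $S_f$.

\begin{lemma}\label{lem:frame}
For every graph $G$ there is an integer $K$ with the following property. If $\F$ is the ballot family of a balanced election in a domain $\D$, and $G$ is a subgraph of $G_K(\F)$, then $\D$ contains a frame for $G$.
\end{lemma}

\begin{proof}
Let $V$ be the vertex set of $G$, and number its edges $1,\dots,h$. For $e=1,\dots,h$ in turn, we choose a set $Q_e$ of $2^h$ candidates outside $V$ and a family $\mathcal S_e$ of at most $4^h$ many $e$-squares. We require that any two candidates in $Q_e$ are separated by a member of $\mathcal S_e$, but by no member of $\mathcal S_f$ with $f<e$.

To do so, group the candidates by the $e$-squares that contain them. There are at least $K$ such squares, so there are at least $\log_2K$ groups. Pick one candidate from each group and discard those in $V$. The members of the earlier families $\mathcal S_f$ split the picked candidates into at most $2^{h4^h}$ classes. If $K$ is large, one class contains $2^h$ candidates, which we take as $Q_e$. Form $\mathcal S_e$ by choosing one separating $e$-square for each pair in $Q_e$.

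Now go through $e=h,\dots,1$. At most $h-1$ sets $S_f$ with $f>e$ have been selected. By the pigeonhole principle, $Q_e$ contains two candidates that none of them separates. Select $S_e\in\mathcal S_e$ that separates these two candidates, and name them $p_e\in S_e$ and $q_e\notin S_e$. The sets $S_f$ with $f<e$ will come from $\mathcal S_f$, so they will not separate $p_e$ and $q_e$ either.

Finally, clone any candidate that was given several names, and delete all unnamed candidates outside $V$. No vertex of $G$ is cloned, so every $S_e$ remains a square.
\end{proof}

\paragraph{Constructing the Elections.}
The existence of frames does not yet give a reduction, since we have no algorithmic access to $\D$. We must be able to write down a frame, including the ballots that make it balanced.

Fix finite sets $\Sigma_1,\Sigma_2,\Sigma_3$. An \emph{array of order $n$} has the candidates
\[
c_{i,\sigma}\quad(i\in[n],\ \sigma\in\Sigma_1)\qquad\text{and}\qquad c_{i,j,\sigma}\quad(1\le i<j\le n,\ \sigma\in\Sigma_2).
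\]
It consists of a family of ballots on these candidates, together with a distinguished ballot $S_{i,j,\sigma}$ for all $i<j$ and $\sigma\in\Sigma_3$. The \emph{subarray} on a nonempty set $I\subseteq[n]$ is obtained by restricting all ballots to the candidates with indices in $I$, retaining the distinguished ballots with indices in $I$, and renumbering $I$ in increasing order.

\begin{lemma}\label{lem:uniform}
Let $\mathcal A$ be a class of arrays that is closed under taking subarrays and contains arrays of arbitrarily large order. Suppose that all its ballot families have VC-dimension at most $d$. Then there are arrays $\Pi_1,\Pi_2,\ldots\in\mathcal A$ such that $\Pi_n$ has order $n$, every subarray of $\Pi_n$ of order $h$ equals $\Pi_h$, and $\Pi_n$ can be computed in time polynomial in $n$.
\end{lemma}

\begin{proof}
Call an array \emph{homogeneous} if any two of its subarrays of the same order are equal. There are finitely many arrays of each order. Applying Ramsey's theorem to the $h$-element sets of indices, for $h=1,\dots,n$, shows that $\mathcal A$ contains a homogeneous array of every order $n$. These arrays form a finitely branching forest, in which the parent of an array is its unique subarray of order one less. K\H{o}nig's lemma gives an infinite path $\Pi_1,\Pi_2,\dots$. It remains to compute $\Pi_n$.

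Whether a distinguished ballot contains a given candidate depends only on a subarray of order at most four. It can thus be read from $\Pi_4$. Now let $R$ be an arbitrary ballot of $\Pi_n$. Call $i\in[n-1]$ a \emph{break} of $R$ if $R$ separates two candidates whose names differ only in that an index $i$ is replaced by $i+1$. For each break, fix such a pair. It has at most one further index $o(i)$, and $o(i)\notin\{i,i+1\}$.

\begin{claim}\label{claim:breaks}
The ballot $R$ has at most $7d$ breaks.
\end{claim}

\begin{proof}[Proof of Claim]
Draw an arc from a break $i$ to a different break $i'$ if $\{i',i'+1\}$ contains $i+1$ or $o(i)$. Every out-degree is at most three, so the underlying graph has average degree at most six. It therefore has an independent set $I$ containing at least a seventh of the breaks. The pairs $\{i,i+1\}$ with $i\in I$ are disjoint from each other and from the set $O$ of further indices of breaks in $I$.

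For $\xi\in\{0,1\}^I$, take the subarray on $O\cup\{i+\xi_i:i\in I\}$. These subarrays all equal the same $\Pi_h$, and the rank of each index does not depend on $\xi$. Thus the pair fixed for $i$ corresponds to one candidate of $\Pi_h$, the same for all $\xi$. That candidate belongs to the restriction of $R$ for exactly one value of $\xi_i$, whatever the other coordinates are. So the ballots of $\Pi_h$ shatter $|I|$ candidates, and $|I|\le d$.
\end{proof}

The breaks cut $[n]$ into at most $7d+1$ intervals. Membership of a candidate in $R$ depends only on its letter $\sigma$ and on the intervals containing its indices. For one index, this is immediate. For two, suppose that $i<j$ and $i'<j'$, that $i,i'$ share an interval, and that $j,j'$ share an interval. Raise the second index from $j$ to $\max(j,j')$, move the first from $i$ to $i'$, and lower the second to $j'$, always in unit steps. The indices never coincide and never cross a break, so membership does not change.

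Hence $R$ is described by one of finitely many \emph{templates}, which give the number of intervals and the membership table, together with a vector of positive interval lengths. Fix a template, and call a length vector \emph{valid} if it describes a ballot of $\Pi_n$, where $n$ is the sum of its entries. Deleting an index shows that the valid vectors form a downward closed set among positive integer vectors. By Dickson's lemma, there are only finitely many minimal invalid vectors.

We store these finite lists and $\Pi_4$ in the algorithm. On input $n$, it runs through the $O(n^{7d})$ descriptions and outputs the ballots given by the valid ones.
\end{proof}

\paragraph{The Reduction.}
Call a domain $\D$ \emph{dense} if there is a $\delta>0$ with the following property. For all $K$ and $N_0$, some balanced election in $\D$ has a ballot family $\F$ for which $G_K(\F)$ has a subgraph with $N\ge N_0$ vertices and at least $N^{1+\delta/2}$ edges.

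\begin{lemma}\label{lem:dense}
If $\D$ is dense or has unbounded VC-dimension, then $\Quota(\D)$ is NP-hard.
\end{lemma}

\begin{proof}
We first show that, for some fixed $r$, a frame for $\Gamma_{t,r}$ in $\D$ can be computed in time polynomial in $t$. If the VC-dimension is unbounded, then $\D$ contains all elections. We take $r=1$ and $S_e=\{p_e\}$, and use the four ballots of each square together with all bullet votes.

Otherwise $\D$ is dense, and we fix an even $r$ with $16/r<\delta/2$. By \Cref{thm:js} and \Cref{lem:frame}, $\D$ contains a frame for $\Gamma_{t,r}$ for every $t$. Such a frame is an array of order $t$. The original vertices have one index. The inner vertices of the path from $i$ to $j$, and the objects $p_e,q_e,S_e$ on this path, have the indices $i<j$ and a letter recording their role and position. These arrays are closed under taking subarrays, so \Cref{lem:uniform} applies.

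We reduce from \textsc{Independent Set}. Let $H$ be a graph on $[t]$ with $t\ge2$, and let $\tau$ be the required size. Compute a frame for $\Gamma_{t,r}=(V,E)$, and put $\nu=|V|$. Replace every $p_e$ and every $q_e$ by $\nu$ clones. Add $\nu$ further clones of one arbitrary $q_e$, and call them \emph{fillers}. The election remains balanced and in $\D$, and each $S_e$, extended to the clones, remains a square. Set
\[
k=\nu(|E|+1),\qquad b_e=\nu\big(1+|\{f\neq e: p_f\in S_e\}|\big),
\]
so that $\nu\le b_e\le k-\nu$. Mark the vertices in $[t]$. This is permitted because each lies on an edge and hence on a square.

For every edge $ij$ of $H$ with $i<j$, let $i=v_0,v_1,\dots,v_r=j$ be its path. For $e=\{v_{\ell-1},v_\ell\}$, define two ballots by
\[
(A_e,R_e)=\begin{cases}
\big(S_e\cup\{v_{\ell-1}\},\ S_e\cup\{v_\ell\}\big)&\text{if }\ell<r,\\
\big(S_e,\ S_e\cup\{v_{r-1},v_r\}\big)&\text{if }\ell=r.
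\end{cases}
\]
Pin $A_e$ to $b_e$, and impose the quota $(R_e,b_e)$.

Suppose that $W$ meets all quotas, and let $x$ be its indicator vector. Then $|W\cap R_e|-|W\cap A_e|\in\{0,1\}$ for every such $e$. Along the path of $ij$, this gives
\[
x_i=x_{v_0}\le x_{v_1}\le\dots\le x_{v_{r-1}}\le1-x_j .
\]
Thus the marked candidates in $W$ are independent in $H$.

Conversely, let $I$ be independent in $H$. Select $I$ and the inner vertices of the path of every edge $ij$ of $H$ with $i<j$ and $i\in I$. Add fillers to obtain a set $W_0$ of exactly $\nu$ candidates. For every $e$ that carries quotas, add $\nu-|W_0\cap A_e|$ clones of $p_e$ and $|W_0\cap A_e|$ non-filler clones of $q_e$. For every other $e\in E$, add all $\nu$ clones of $p_e$. The resulting set $W$ has size $k$.

By the frame property, the clones added for an edge $f\ne e$ contribute $\nu$ to $|W\cap A_e|$ if $p_f\in S_e$, and nothing otherwise. The set $W_0$ and the clones added for $e$ together contribute exactly $\nu$. Hence $|W\cap A_e|=b_e$. On each path, $x$ is constant on $v_0,\dots,v_{r-1}$, and $x_i+x_j\le1$. So the quotas $(R_e,b_e)$ are met as well, and $W$ contains $|I|$ marked candidates.
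\end{proof}

\begin{proof}[Proof of \Cref{thm:main}]
By \Cref{lem:quota,lem:dense}, it suffices to show that $\D$ is dense when its VC-dimension is at most some $d$. Let $\delta=1/(100d^2)$. Given $K$ and $N_0$, apply \Cref{lem:squares} with $L=K$. Since $g_\D(m)/m^2$ is unbounded, some balanced election in $\D$ has enough distinct ballots. Its restriction to $X$ is again a balanced election in $\D$. As $2-40d^2\delta\ge1+\delta/2$, both outcomes of the lemma give the required subgraph.
\end{proof}

\section{Domains Near the Barrier}\label{sec:extremal}

A \emph{centered interval} election is one whose candidates can be arranged in two lists so that every ballot is the union of an initial segment of each list. Equivalently, the candidates lie on a line and the voters approve intervals that all contain one common point. We show that every tractable domain with nearly quadratic ballot growth contains all these elections, unless $\mathrm P=\mathrm{NP}$.

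\begin{theorem}\label{thm:extremal}
Let $\D$ be a domain that omits some centered interval election. Suppose that $g_\D(m)/m^{2-\varepsilon}$ is unbounded for every $\varepsilon>0$. Then winner determination on $\D$ is NP-hard. If $\D$ admits bullet votes, then $w$-Thiele is NP-hard on $\D$ for every regular $w$.
\end{theorem}

\begin{proof}
By \Cref{lem:quota}, it suffices to prove that $\Quota(\D)$ is NP-hard. By \Cref{lem:dense}, we may assume that $\D$ has VC-dimension at most $d$ and is not dense.

Given $t$, let $\delta=1/(100d^2t)$. Since $\D$ is not dense, there are $K$ and $N_0$ for which outcome (i) of \Cref{lem:squares} never occurs for a balanced election in $\D$. This remains true if $N_0$ is increased. Apply the lemma with $L=1$, which is possible because $g_\D(m)/m^{2-\delta}$ is unbounded. We obtain outcome (ii) for arbitrarily large $N$. Since $40d^2\delta<1/t$, the K\H{o}v\'ari--S\'os--Tur\'an theorem gives a copy of $K_{t,t}$ in $G_1(\F)$, where $\F$ is the ballot family of a balanced election in $\D$.

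Consider the arrays formed by a balanced election in $\D$ with candidates $a_1,\dots,a_t,b_1,\dots,b_t$ and a distinguished $\{a_i,b_j\}$-square $S_{i,j}$ for all $i<j$. We have shown that they exist for all $t$. Let $\Pi_1,\Pi_2,\dots$ be the sequence from \Cref{lem:uniform}. Restrict $\Pi_{n+h}$ to the candidates
\[
A=\{a_1,\dots,a_n\}\qquad\text{and}\qquad B=\{b_{n+1},\dots,b_{n+h}\}.
\]
Let $i\le n<j$. All subarrays of order three are equal, so for $i'\in[n]\setminus\{i\}$, membership of $a_{i'}$ in $S_{i,j}$ depends only on whether $i'<i$. Hence $T_i=S_{i,j}\cap A$ does not depend on $j$ and has one of the forms
\[
\emptyset,\qquad A\setminus\{a_i\},\qquad\{a_{i'}\in A:i'<i\},\qquad\{a_{i'}\in A:i'>i\}.
\]
The form is the same for all $i$, $n$ and $h$. Call the side $A$ \emph{ordered} in the last two cases. The same discussion applies to $T'_j=S_{i,j}\cap B$.

If both sides are ordered, reverse them as needed so that the sets $T_i$ and $T'_j$ are initial segments. The squares then supply every union of an initial segment of $A$ and one of $B$. Since $n$ and $h$ are arbitrary, $\D$ contains all centered interval elections, a contradiction.

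The two sides now play symmetric roles, so assume that $B$ is not ordered. A quota with value $b$ on the complement of a ballot $R$ is equivalent to the quota $(R,k-1-b)$. Complementing the four ballots of a square gives another square. For the purpose of specifying quotas, we may therefore assume that $T'_j=\emptyset$. We can then put quotas on every set $T_i\cup Q$ with $Q\subseteq\{a_i,b_j\}$, and we can mark any candidate in $A$.

We reduce from \textsc{Clique}. Let $H$ be a graph on $[n]$ with $h$ edges, and let $\kappa$ be the required size. We may assume that $4\le\kappa\le n$ and $h\ge\binom\kappa2$. Name the candidates in $B$ as $b_e$, one for each edge $e$ of $H$.

\smallskip
\noindent\textbf{Case 1.} $T_i=A\setminus\{a_i\}$. Let $k=\kappa+\binom\kappa2$ and $\tau=0$. Pin $A$ to $\kappa$. For every edge $e$ and endpoint $v$ of $e$, impose the quota $(T_v\cup\{b_e\},\kappa-1)$. This quota says that $b_e$ may win only if $a_v$ wins. A solution thus consists of $\kappa$ vertices and $\binom\kappa2$ edges between them, that is, of a clique.

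\smallskip
\noindent\textbf{Case 2.} $T_i=\emptyset$. Let $k=n-\kappa+\binom\kappa2$, mark $A$, and let $\tau=n-\kappa$. For every $e$ and $v\in e$, impose the quota $(\{a_v,b_e\},0)$. The edges of a clique of size $\kappa$, together with all vertices outside it, form a solution. Conversely, suppose that a solution leaves $z\le\kappa$ vertices unselected. It selects $\binom\kappa2-\kappa+z$ edges, all between these vertices. Hence $\binom z2-z\ge\binom\kappa2-\kappa$. Since $\kappa\ge4$, this forces $z=\kappa$, and the unselected vertices form a clique.

\smallskip
\noindent\textbf{Case 3.} $A$ is ordered. Use $2n$ candidates on side $A$, numbered so that $T_i=\{a_1,\dots,a_{i-1}\}$. Let $k=n+\binom\kappa2$. Pin $\{a_1,\dots,a_{2v}\}$ to $v$ for every $v\in[n]$. Then exactly one of $a_{2v-1},a_{2v}$ wins for each $v$, and exactly $\binom\kappa2$ edges win. For every $e$ and $v\in e$, impose the quota $(\{a_1,\dots,a_{2v-1},b_e\},v-1)$. It says that $a_{2v-1}$ and $b_e$ do not both win. Mark all candidates $a_{2v-1}$, and let $\tau=n-\kappa$. A solution exists if and only if some $\binom\kappa2$ edges have at most $\kappa$ endpoints in total, that is, if and only if $H$ has a clique of size $\kappa$.

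\smallskip
Which case occurs depends only on the fixed sequence $\Pi_1,\Pi_2,\dots$. In each case the election is balanced, lies in $\D$, and is computable in polynomial time.
\end{proof}

\section{A Dichotomy for Threshold Domains}\label{sec:threshold}

\citet{ALSV26} show that an election is LC exactly when voters and candidates can be given intervals so that approval means containment. Containment is a conjunction of two comparisons, which suggests the following family of domains.

Let $f:\{0,1\}^q\to\{0,1\}$ be a monotone function that depends on each of its $q\ge1$ variables. Each candidate has a vector $y\in\mathbb R^q$ of qualities, and each voter has a vector $x\in\mathbb R^q$ of thresholds. The voter approves the candidate if
\[
f\big(\mathbf 1[y_1\ge x_1],\dots,\mathbf 1[y_q\ge x_q]\big)=1 .
\]
Let $\D_f$ be the domain of all elections that arise in this way. For example, voters may require all their thresholds to be met, or one of them, or a majority.

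\begin{theorem}\label{thm:threshold}
Winner determination on $\D_f$ is solvable in polynomial time if $q\le2$, and is NP-hard if $q\ge3$.
\end{theorem}

\begin{proof}
For $q=1$, the elections are CI. For $q=2$, the function $f$ is a conjunction or a disjunction, and we use the algorithm of \citet{ALSV26}. It solves the standard linear relaxation, shifts weight to dominating candidates, and fixes the integral variables. Its analysis requires only that, on the remaining domination-free election, the relaxation has an integral optimum that can be found in polynomial time.

Represent a domination-free election so that clones share the same point. By monotonicity, distinct points are incomparable in the coordinatewise order. Sorting them by increasing $y_1$ thus sorts them by decreasing $y_2$. All ballots are now intervals if $f$ is a conjunction, and complements of intervals if $f$ is a disjunction. In both cases, the relaxation has a totally unimodular formulation \citep{Peters18,PL20}. For complements, one writes the number of approved winners as $k$ minus the number of winners in an interval.

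Now let $q\ge3$. For each $h\in[q]$, fix $z^h\in\{0,1\}^q$ such that $f$ equals its $h$-th argument whenever the other arguments agree with $z^h$. Create three groups of $n$ candidates. For $g\in[3]$ and $t\in[n]$, give the $t$-th candidate of group $g$ the qualities
\[
y_g=t,\qquad y_h=10gn\,(2z^g_h-1)-t\quad\text{for }h\ne g .
\]
Include a voter with thresholds $(t_1,t_2,t_3,0,\dots,0)$ for all $t_1,t_2,t_3\in[n+1]$. For a candidate in group $g$, all her comparisons other than the $g$-th agree with $z^g$. She therefore approves the $t$-th candidate of group $g$ exactly when $t\ge t_g$. This gives $(n+1)^3$ distinct ballots, namely all unions of three final segments.

We add further voters to make the election balanced. For each $g$ and $t$, choose $h\ne g$ and let $x_h$ be the $h$-th quality of the $t$-th candidate of group $g$. Make the other thresholds so small or so large that their comparisons agree with $z^h$ for all candidates. The $h$-th qualities of the three groups lie in disjoint ranges. So this voter approves the first $t$ candidates of group $g$, and either all or none of each other group.

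Let $\mathcal K$ be the cone generated by the indicator vectors of all these ballots and by the constant vectors of both signs. It contains the indicator of each group. It also contains the negative of that indicator, because the three indicators sum to a constant vector. The first kind of voter puts the indicator of each final segment of a group into $\mathcal K$, and the second kind then puts its negative there. These indicators span $\mathbb R^{3n}$, so $\mathcal K=\mathbb R^{3n}$.

In particular, each ballot can be completed to a constant vector by adding a non-negative combination of ballots. Summing these identities over all ballots shows that the election is balanced. Hence $g_{\D_f}(3n)\ge(n+1)^3$, and \Cref{thm:main} applies.
\end{proof}

\section{Discussion}

Unless $\mathrm P=\mathrm{NP}$, a domain closed under deletion and cloning can support a polynomial-time algorithm for Thiele rules with personalized weights only if its balanced elections have $O(m^2)$ distinct ballots. If the exponent two is attained, the domain contains all centered interval elections. When bullet votes are admitted, tractability of PAV alone has these consequences, with ballots counted in all elections.

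Several questions remain. First, we use bullet votes to cancel linear terms in the score, and we do not know whether \Cref{thm:main} holds for PAV without them. Second, \Cref{thm:extremal} leaves open whether a tractable domain can have a growth exponent strictly between one and two. Third, one may exchange the roles of voters and candidates, and ask whether balanced elections with $n$ voters in a tractable domain have only $O(n^2)$ distinct supporter sets. Elections in which every candidate has two supporters are tractable \citep{LasS26} and would make this bound tight.

\end{document}
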